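# MINIMAX ESTIMATION OF THE CUMULATIVE BASELINE HAZARD AND THE INTEGRATED RELATIVE RISK IN THE COX MODEL WITH MOVING COVARIATES

Claude

*Autonomous unpublished manuscript*

> The Cox model with an unknown baseline hazard and an unknown relative risk depending on $d$ continuously monitored covariates is considered. Both factors, and the covariate density of the population at risk, are bounded above and below, but neither factor need be smooth. The motion of the covariates is measured by an averaging exponent $\gamma$. Under regularity conditions on follow-up, it is $0$ for fixed covariates, $1/2$ for random straight lines and $1$ for nondegenerate diffusions. The minimax rate for the cumulative baseline hazard, and for the integral of the relative risk over an interior Borel set, is shown to be $n^{-\min(1/2,\,2\gamma/d)}$. Both can be estimated efficiently when $d<4\gamma$. If the log relative risk has Hölder smoothness $s\le 1+\gamma$, the exponent for the baseline becomes $\min\{1/2,\,2(s+\gamma)/(2s+d)\}$. The rate optimal estimators use neither $\gamma$ nor the law of the covariates.

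*Key words and phrases.* Cox model, time dependent covariates, occupation measure, minimax rates, semiparametric efficiency.

## 1. Introduction

In the nonparametric form of Cox's (1972) model, a subject with covariate value $x$ at time $t$ fails at rate $\lambda_0(t)\exp\{\theta_0(x)\}$, and both factors are unknown. O'Sullivan (1993) studied this model with $d$ time dependent covariates. He showed that penalized partial likelihood estimates $\theta_0$ at the rates familiar from regression, provided $\theta_0$ has more than $3d/2$ derivatives. In that analysis it makes no difference to the answer whether the covariates move.

The two factors are customarily treated very differently. The baseline hazard is estimated in integrated form and needs no smoothness, whereas the relative risk is assumed smooth. For fixed covariates some such assumption is unavoidable, even if only the baseline is of interest. This paper shows that it is avoidable when the covariates move, and finds the exact rates. A moving subject averages out the fine oscillations of the relative risk, which reduces bias. It also passes close to many places where other subjects fail, which reduces variance.

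We use the framework of Andersen and Gill (1982). Subject $i$ has a counting process $N_i$, a predictable covariate process $x_i(t)\in\mathbb R^d$ and a predictable at-risk indicator $y_i(t)$, for $0\le t\le1$. The process

$$M_i(t)=N_i(t)-\int_0^t y_i(\tau)\lambda_0(\tau)f(x_i(\tau))\,d\tau,\qquad f=e^{\theta_0},\tag{1.1}$$

is a martingale. Follow-up outside a bounded open set $X\subset\mathbb R^d$ is ignored, so $y_i(t)=0$ when $x_i(t)\notin X$. We observe $N_i$, $y_i$, and $x_i(t)$ whenever $y_i(t)=1$.

### 1.1. Definition of the targets and some assumptions

Let $\Lambda_0(t)=\int_0^t\lambda_0$, and fix the scale of the two factors by $\Lambda_0(1)=1$. The targets are $\Lambda_0(t)$ and the integrated relative risk

$$R(A)=\int_A f(x)\,dx .$$

The product $\Lambda_0(t)R(A)$ is the hazard integrated over $[0,t]\times A$, and does not depend on the normalization. We also write $\Lambda(g)=\int_0^1g\lambda_0\,dt$.

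The $L_2$ norm is denoted by $\|\cdot\|$, and the norm of the Sobolev space $W_2^a(\mathbb R^d)$, $a\in\mathbb R$, by $\|\cdot\|_a$. For $s>0$, $C^s$ is the Hölder space on $\mathbb R^d$, with Lipschitz derivatives of order $s-1$ when $s$ is an integer. By $C^0$ we mean the *bounded measurable* functions. Fix $k\ge1$ and $\gamma\ge0$. For $w\in C_c^\infty(X)$, let $|w|$ be one plus the largest sup norm of a derivative of $w$ of order at most $\lceil\gamma\rceil+2$.

**ASSUMPTION A** (Measurement model).

(i) The triples $(N_i,x_i,y_i)$, $i\le n$, are independent copies of $(N,x,y)$.

(ii) $k^{-1}\le\lambda_0\le k$.

(iii) For every $t$, $P\{y(t)=1,\ x(t)\in dx\}=q(x,t)\,dx$, with $k^{-1}\le q\le k$ on $X$.

(iv) $\theta_0$ is the restriction to $X$ of a function with $C^s$ norm at most $k$.

**ASSUMPTION B** (Averaging). For all $w\in C_c^\infty(X)$, $g\in L_2[0,1]$ and Schwartz functions $\phi$,

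$$E\Big\{\int_0^1 g(t)\,y(t)\,(w\phi)(x(t))\,dt\Big\}^2\le k\,|w|^2\,\|g\|^2\,\|\phi\|_{-\gamma}^2 .$$

Let $\mathcal P(\gamma,s)$ be the class of laws satisfying A and B. Assumption A(iii) is the positivity condition of O'Sullivan (1993), without differentiability in $t$. It implies B with $\gamma=0$, and allows B to be extended to $\phi\in L_2$. For $\gamma>0$, Assumption B says that integration along a path gains $\gamma$ derivatives.

**PROPOSITION 1.1.** *Under Assumption A, Assumption B holds, for a suitable constant, in the following cases.*

(a) *Let $\xi$ be a fractional Brownian motion of index $H\in(0,1]$, or an isotropic stable process of index $1/H\in(0,2)$. Let $U$ be independent of $\xi$, with a bounded density. Suppose $y(t)=1\{\tau'\le t\le\tau,\ x(t)\in X\}$. Suppose also that the law of $(x(\cdot),\tau',\tau)$ has a bounded density with respect to the product of the law of $U+\xi$ and some probability law for $(\tau',\tau)$. Then one may take $\gamma=1/(2H)$.*

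(b) *Suppose $y(t)=1\{t\le\tau,\ x(t)\in X\}$, where the stopping time $\tau\le1$ has a bounded intensity on $[0,1)$. Let $x$ be a continuous semimartingale with $dx=b\,dt+\sigma(x)\,dW$ while $y=1$. Here $b$ is any bounded adapted process, and $\sigma\sigma^T$ is uniformly elliptic and smooth with bounded derivatives. Then one may take $\gamma=1$.*

The case $H=1$ of (a) is the random intercept and slope model. Case (b) allows internal covariates and reflection at the boundary of $X$.

### 1.2. Asymptotic convergence results

Put

$$r_n(s)=n^{-\min\{1/2,\ 2(s+\gamma)/(2s+d)\}},$$

and fix a compact set $X_0\subset X$. The letter $C$ denotes positive constants depending only on $d,\gamma,s,k,X$ and $X_0$.

**THEOREM 1.** *Let $\gamma\ge0$ and $0\le s\le1+\gamma$.*

(i) *There is an estimator with $E\{\hat\Lambda_0(t)-\Lambda_0(t)\}^2\le Cr_n(s)^2$ for all $t$ and all laws in $\mathcal P(\gamma,s)$.*

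(ii) *There is an estimator with $E|\hat R(A)-R(A)|\le Cr_n(0)$ for all Borel sets $A\subset X_0$ and all laws in $\mathcal P(\gamma,0)$. Neither this estimator nor that of* (i) *depends on $\gamma$.*

(iii) *Let $k$ be sufficiently large and let $A\subset X_0$ have positive measure. There is $c>0$ such that, for all large $n$ and all estimators $T$,*

$$\sup_{\mathcal P(\gamma,s)}E|T-\Lambda_0(1/2)|\ge c\,r_n(s),\qquad \sup_{\mathcal P(\gamma,0)}E|T-R(A)|\ge c\,r_n(0).$$

PROOF. Combine Theorems 3.1, 3.3 and 4.1. □

To state the efficiency result, let $Q_u(x)=\int_0^1u(t)\lambda_0(t)q(x,t)\,dt$ and $Q=Q_1$, so that $k^{-1}\le Q\le k$ on $X$. Define

$$L^*u(t)=\int_X f(x)q(x,t)\{Q_u(x)/Q(x)-u(t)\}\,dx .$$

For bounded $g$, the equation $-L^*u=g-\Lambda(g)$ has a bounded solution $u_g$, unique up to a constant (Section 3.3). With $g_A(t)=\int_Af(x)q(x,t)/Q(x)\,dx$, set

$$\ell_g=\int\Big\{u_g(t)-\frac{Q_{u_g}}{Q}(x(t))\Big\}dM(t),\qquad \ell_A=\int\frac{1_A}{Q}(x(t))\,dM(t)-\ell_{g_A}.$$

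**THEOREM 2.** *Let $\gamma>0$ and $0\le s\le1+\gamma$.*

(i) *If $d<2s+4\gamma$, there is an estimator $\Lambda^e$ such that, with $g=1_{[0,t]}$,*

$$E\Big|\Lambda^e(t)-\Lambda_0(t)-n^{-1}\sum_i\ell_{g,i}\Big|=o(n^{-1/2})$$

*uniformly in $t$ and over $\mathcal P(\gamma,s)$.*

(ii) *If $d<4\gamma$, there is an estimator $R^e$ such that*

$$E\Big|R^e(A)-R(A)-n^{-1}\sum_i\ell_{A,i}\Big|=o(n^{-1/2})$$

*uniformly in $A\subset X_0$ and over $\mathcal P(\gamma,0)$.*

*The functions $\ell_g$ and $\ell_A$ are the efficient influence functions in model* (1.1).

The proof is in Section 3.3.

**COROLLARY 3.** *Let the intensity contain a further factor $e^{\beta z}$, where $z\in\{0,1\}$ is known at time $0$ and $|\beta|\le k$. Suppose that* A(iii) *and* B *hold for each of $y1\{z=0\}$ and $y1\{z=1\}$. For $0\le s\le1+\gamma$ and sufficiently large $k$, the minimax rate for $\beta$ is $r_n(s)$.*

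The proof is at the end of Section 4.

### 1.3. Discussion and outline of the paper

With no smoothness, uniformly consistent estimation is impossible for $\gamma=0$. It is possible at a polynomial rate in every dimension for $\gamma>0$, and at the root-$n$ rate exactly when $d\le4\gamma$. The critical dimension is 2 for straight lines and 4 for Brownian motion. These are also the borderline dimensions for two independent paths to meet.

Integrated hazards with a nonparametric covariate effect were studied by McKeague and Utikal (1990). Nielsen, Linton and Bickel (1998) and van den Berg, Janys, Mammen and Nielsen (2021) obtained root-$n$ estimators of a parametric baseline. Linton, Nielsen and van de Geer (2003) treated multiplicative hazards, and Huang (1999) the partly linear additive model. Underwood et al. (2025) give minimax rates for $\theta_0$ in a reproducing kernel space. All of these impose regularity on the covariate effect beyond boundedness. The tests of Christgau, Petersen and Hansen (2023) assume rates of convergence for nuisance estimators. I know of no earlier work giving rates for the present targets when $\theta_0$ is merely bounded.

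The impossibility at $\gamma=s=0$ is of the kind described by Robins and Ritov (1997). Our use of undersmoothed $U$-statistics, and of mixtures that perturb both design and outcome, follows Robins et al. (2008, 2009). Treating $Q$ simply as a nuisance function of smoothness $\gamma$, that theory would suggest the exponent $2(s+\gamma)/(2s+2\gamma+d)$. Theorem 1 gives a larger exponent, because motion also reduces variance.

The smoothing effect of irregular paths is well known in probability and analysis; see Geman and Horowitz (1980), Golse et al. (1988) and Catellier and Gubinelli (2016). Castellana and Leadbetter (1986) used it in density estimation. The balance equation of Section 2.1 extends the idea of Mantel and Haenszel (1959). Recovering parameters as a stationary law also underlies the ranking method of Negahban, Oh and Shah (2017).

The results have some limits.

- A positive $\gamma$ requires all $d$ coordinates to move randomly.
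- The estimators use $k$ and $s$, and those of Theorem 2 also use $\gamma$.
- For $\gamma>0$ the lower bounds are proved within family (a) of Proposition 1.1. Optimality within the narrower family (b) is not claimed when $d>2s+4$.
- Matching upper bounds are not proved for $s>1+\gamma$, or for $R(A)$ with $s>0$ below the root-$n$ threshold. Aronow and Lopatto (2026) show that, in a related problem with fixed covariates, the exponent changes form at $s=1$.

Section 2 sets up the balance equation and the moment bounds. Section 3 constructs the estimators and Section 4 proves the lower bounds. The Appendix contains the proofs of Proposition 1.1 and of a commutator estimate.

## 2. Theoretical framework

We write $P_m$ for the average over a block of $m\ge2$ subjects, and $\|\cdot\|_P$ for the root mean square of a random variable. For a function of time, $[u]=\inf_{c\in\mathbb R}\|u-c\|$. A *weight* is a function $w\in C_c^\infty(X)$ with $0\le w\le k$. We put $q=0$ off $X$.

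### 2.1. A balance equation

Events have density $p(x,t)=\lambda_0(t)f(x)q(x,t)$. On $X$ this lies between positive constants $p_-$ and $p_+$ depending only on $k$. We have

$$\lambda_0(t)\,p(x,t')\,q(x,t)=\lambda_0(t')\,p(x,t)\,q(x,t').\tag{2.1}$$

Hence the Markov process on $[0,1]$ that jumps from $t$ to $t'$ at rate $\int w(x)^2p(x,t')q(x,t)\,dx$ has stationary density $\lambda_0$, whatever $f$ may be. This rate is bilinear in $p$ and $q$, so it can be estimated from pairs of subjects.

Two bounds are used repeatedly. Splitting $dN$ into $dM$ and its compensator gives, for deterministic $a$,

$$E\Big\{\int a(x(t),t)\,dN(t)\Big\}^2\le C\int_0^1\!\!\int_Xa^2\,dx\,dt .\tag{2.2}$$

Assumption B, Jensen's inequality and duality give

$$\Big\|w\int_0^1g(t)q(\cdot,t)\,dt\Big\|_\gamma\le C|w|\,\|g\| .\tag{2.3}$$

In particular, $\|wQ_u\|_\gamma\le C|w|\,\|u\|$.

### 2.2. The kernel

Let $K^0$ be a smooth even probability density with compact support. Let $\varphi$ be an even Schwartz function whose Fourier transform equals 1 near the origin, and put $\varphi_b=b^{-d}\varphi(\cdot/b)$. Define

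$$K=K^0+K^1,\qquad K^1=\varphi_b-K^0*\varphi_b .$$

Then $K$ is a Schwartz function with $\hat K=1$ near the origin, and $\int|K^1|=O(1/b)$. Fix $b$ so large that $\int|K^1|\le p_-/(4k^2p_+)$.

For $h\le1$, $K_h$ denotes both $h^{-d}K(\cdot/h)$ and convolution with this function. Plancherel's theorem gives

$$\begin{gathered}\|(K_h-I)a\|\le Ch^\gamma\|a\|_\gamma,\qquad \|(K_h-I)a\|_{-\gamma}\le Ch^\gamma\|a\|,\\ \|K_h\|^2=Ch^{-d},\qquad \|K_h\|_{-\gamma}^2\le C\{h^{2\gamma-d}+\log(e/h)\}.\end{gathered}\tag{2.4}$$

Testing against $g\in L_2[0,1]$ and using (2.3) shows that, for $a\in L_2(\mathbb R^d)$,

$$\big\|\,t\mapsto\langle a,(K_h-I)(wq(\cdot,t))\rangle\,\big\|\le C|w|\,h^\gamma\|a\| .\tag{2.5}$$

**LEMMA 2.1.** *If $0\le s\le1+\gamma$, then*

$$|\langle FK_ha,b\rangle-\langle Fa,K_hb\rangle|\le Ch^{s+\gamma}\|F\|_{C^s}\|a\|_\gamma\|b\|_\gamma .$$

The proof is in the Appendix.

### 2.3. Bounds on pair statistics

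Take a block of $m$ subjects, a weight $w$, a function $\phi$ with $|\phi|\le k^21_X$, and $v\in L_2([0,1]^2)$. Define

$$G[\phi,v](t)=\frac1{m(m-1)}\sum_{i\ne j}y_j(t)\,w(x_j(t))\int\phi(x_i(t'))\,K_h(x_i(t')-x_j(t))\,v(t',t)\,dN_i(t').$$

The empirical generator is $\hat Lu=G[w,v]$ with $v(t',t)=u(t')-u(t)$. It is linear in $u$ and annihilates constants. Its mean is

$$L_hu(t)=\int A_h(t',t)\{u(t')-u(t)\}\,dt',\qquad A_h(t',t)=\big\langle wp(\cdot,t'),K_h(wq(\cdot,t))\big\rangle .$$

**LEMMA 2.2.** *Let $G=G[\phi,v]$.*

(i) *$\|EG\|\le C\|v\|$ and $E\|G-EG\|^2\le C\|v\|^2(m^{-1}+m^{-2}h^{-d})$. The constants do not involve $\gamma$ or $w$.*

(ii) *The degenerate part of the Hoeffding decomposition of $\Lambda(G)$ has root mean square at most $C|w|\,\|v\|\,\|K_h\|_{-\gamma}/m$.*

PROOF. Fix $t$ and consider the $(i,j)$ summand. Since $p$, $q$ and $\int|K_h|$ are bounded, its conditional mean given subject $j$ is at most $C\|v(\cdot,t)\|$ in absolute value. By (2.2), its conditional mean given subject $i$ has second moment at most $C\|v(\cdot,t)\|^2$. Conditioning on subject $j$ and using (2.2), the summand itself has second moment at most $Ch^{-d}\|v(\cdot,t)\|^2$. Hoeffding's decomposition and integration over $t$ give (i).

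The $(i,j)$ summand of $\Lambda(G)$ is $\int a_j(x_i(t'),t')\,dN_i(t')$, where

$$a_j(x,t')=\phi(x)\int\lambda_0(t)v(t',t)\,y_j(t)\,w(x_j(t))\,K_h(x-x_j(t))\,dt .$$

By Assumption B, $Ea_j(x,t')^2\le C|w|^2\|v(t',\cdot)\|^2\|K_h\|_{-\gamma}^2$. Now (2.2) gives (ii). □

Put $\Delta_s=h^{s+\gamma}+m^{-1/2}h^\gamma+m^{-1}\|K_h\|_{-\gamma}$. By (2.4),

$$h=m^{-2/(2s+d)}\quad\Longrightarrow\quad m^{-2}h^{-d}\le1\ \text{ and }\ \Delta_s\le Cr_m(s).\tag{2.6}$$

In the integrals below, functions of $x$ are evaluated at $x(t)$.

**LEMMA 2.3.** (i) *For $s\le1+\gamma$,*

$$\Big\|\Lambda(\hat Lu)-P_m\int w^2(uQ-Q_u)\,dM\Big\|_P\le C|w|^2\Delta_s\,[u].$$

(ii) *If $w=1$ wherever $\phi\neq0$, then*

$$\Big\|\Lambda(G[\phi,1])-\int\phi fQ^2dx-(P_m-E)\Big\{\int\phi Q\,dN+\int y\lambda_0\phi fQ\,dt\Big\}\Big\|_P\le C|w|\Delta_0 .$$

PROOF. In (i), subtracting a constant from $u$ changes nothing, so we may suppose $[u]=\|u\|$. The mean of $\Lambda(\hat Lu)$ is

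$$\langle fK_h(wQ),wQ_u\rangle-\langle fwQ,K_h(wQ_u)\rangle .$$

By Lemma 2.1 and (2.3), this is at most $C|w|^2h^{s+\gamma}\|u\|$ in absolute value. The conditional means of a summand given subject $i$ and given subject $j$ are, respectively,

$$\int w\{uK_h(wQ)-K_h(wQ_u)\}\,dN,\qquad \int y\lambda_0w\{K_h(fwQ_u)-uK_h(fwQ)\}\,dt .$$

Replace $K_h$ by $I$ in both. The sum then becomes $\int w^2(uQ-Q_u)\,dM$, which has mean zero. The first expression changes by at most $C|w|h^\gamma\|u\|$ in root mean square, by (2.2), (2.3) and the first bound in (2.4). The second changes by at most the same amount, by Assumption B and the second bound in (2.4). After centring and averaging, these changes contribute $C|w|m^{-1/2}h^\gamma\|u\|$. Lemma 2.2(ii) bounds the degenerate part.

In (ii), the mean is $\langle\phi fQ,K_h(wQ)\rangle=\int\phi fQ^2+O(|w|h^\gamma)$. The two conditional means are $\int\phi K_h(wQ)\,dN$ and $\int y\lambda_0wK_h(\phi fQ)\,dt$. The same replacement finishes the proof. □

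## 3. Error analysis

### 3.1. The baseline hazard

The estimator runs the Markov process of Section 2.1 on a test function, using fresh subjects at each step. The function flattens to a constant, while its integral against $\lambda_0$ is nearly conserved.

**THEOREM 3.1.** *Let $s\le1+\gamma$. There is a linear functional $\hat\Lambda$, computed from $n$ subjects without using $\gamma$, such that $\hat\Lambda(1)=1$ and*

$$\|\hat\Lambda(g)-\Lambda(g)\|_P\le Cr_n(s)\,[g]$$

*for every bounded measurable $g$ and every law in $\mathcal P(\gamma,s)$.*

PROOF. Fix a nonzero weight $w$. For small $h$ we have $\langle w,K_h^0w\rangle\ge\|w\|^2/2$. The choice of $K^1$ therefore gives

$$A_h\ge\Big(\frac{p_-}{2k}-kp_+\int|K^1|\Big)\|w\|^2\ge\frac{p_-}{4k}\|w\|^2 .$$

Thus $0<c_1\le A_h\le c_2$. By Doeblin's theorem, $L_h$ has a stationary density $\pi$. The stationarity equation shows that $c_1/c_2\le\pi\le c_2/c_1$. Stationarity also gives

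$$\int u\,(L_hu)\,\pi=-\frac12\iint\pi(t)A_h(t',t)\{u(t')-u(t)\}^2\,dt'dt\le-c_3\operatorname{Var}_\pi u .$$

Take $h=m^{-2/(2s+d)}$. By Lemma 2.2(i) and (2.6), $E\|\hat Lu\|^2\le C[u]^2$. Hence, for a sufficiently small constant $\eta>0$,

$$E\operatorname{Var}_\pi(u+\eta\hat Lu)\le(1-2c_3\eta+C\eta^2)\operatorname{Var}_\pi u\le(1-c_3\eta)\operatorname{Var}_\pi u .$$

A *stage* consists of $J$ updates $u\leftarrow u+\eta\hat Lu$, on disjoint blocks of the same size $m$. Since $\operatorname{Var}_\pi u$ and $[u]^2$ are uniformly equivalent, we can fix $J$ so that a stage multiplies $E[u]^2$ by at most $1/4$. Within a stage, $E[u]^2$ never exceeds $C$ times its initial value.

Start from $u=g$ and run stages $l=1,\dots,\lceil\log_2n\rceil$, with block sizes

$$m_l=\big\lfloor n/\{J(l+1)^2\}\big\rfloor .$$

This uses fewer than $n$ subjects, and all blocks are large enough once $n\ge n_0$. Let $\bar u$ be the final function and define $\hat\Lambda(g)=\int_0^1\bar u\,dt$. For $n<n_0$, use $\int g\,dt$.

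Each block is independent of the function to which it is applied. By Lemma 2.3(i) and (2.6), an update in stage $l$ changes $\Lambda(u)$ by at most $Cr_{m_l}(s)2^{-l}[g]$ in root mean square. Since $r_{m_l}(s)\le C(l+1)r_n(s)$, summation gives

$$\|\Lambda(\bar u)-\Lambda(g)\|_P\le Cr_n(s)[g].$$

Finally, $|\int\bar u\,dt-\Lambda(\bar u)|\le C[\bar u]$ and $E[\bar u]^2\le[g]^2/n^2$. □

The theorem applies conditionally to any random $g$ that is independent of the subjects used in $\hat\Lambda$.

### 3.2. The relative risk

Since $\int p(x,t)\,dt=f(x)Q(x)$, it remains to divide the event distribution by $Q$. Put $\delta_n=n^{-2\gamma/d}+n^{-1}\log n$.

**LEMMA 3.2.** *Let $w$ be a weight. From $n$ subjects one can construct $\hat Q$, with values in $[k^{-1},k]$, such that over $\mathcal P(\gamma,0)$*

$$E\int_{\{w=1\}}(\hat Q-Q)^2dx\le C|w|^2\delta_n .$$

PROOF. Let $b=n^{-1/d}$. On half of the sample compute

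$$g_x(t)=P_m\{y(t)\,w(x(t))\,K_b(x-x(t))\}.$$

On the other half compute $\hat\Lambda$, with $s=0$. Let $\hat Q(x)$ be $\hat\Lambda(g_x)$ truncated to $[k^{-1},k]$.

We have $E\|g_x\|^2\le C(1+b^{-d}/n)\le C$. Theorem 3.1 then gives $E\{\hat\Lambda(g_x)-\Lambda(g_x)\}^2\le Cr_n(0)^2\le C\delta_n$. By Assumption B and (2.4),

$$\operatorname{Var}\Lambda(g_x)\le C|w|^2\|K_b\|^2_{-\gamma}/n\le C|w|^2\delta_n .$$

The mean of $\Lambda(g_x)$ is $K_b(wQ)(x)$, and $\|(K_b-I)(wQ)\|^2\le C|w|^2b^{2\gamma}$. Truncation can only reduce the error on $\{w=1\}$. □

**THEOREM 3.3.** *Part* (ii) *of Theorem 1 holds.*

PROOF. Fix a weight $w$ equal to 1 on $X_0$, and split the sample into three equal parts. Compute $\hat Q$ from the first. From the second, with $h=m^{-2/d}$, compute

$$T_A=2P_m\int(1_A/\hat Q)\,dN,\qquad G_A=G[1_A/\hat Q^2,1].$$

Compute $\hat\Lambda$ from the third, with $s=0$, and set $\hat R(A)=T_A-\hat\Lambda(G_A)$.

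Condition on $\hat Q$. Use Lemma 2.3(ii) and the identity $2Q/\hat Q-Q^2/\hat Q^2=1-(1-Q/\hat Q)^2$. This gives

$$T_A-\Lambda(G_A)-R(A)=(P_m-E)Z-\int_Af\,(1-Q/\hat Q)^2dx+\text{rem},\tag{3.1}$$

where $\|\text{rem}\|_P\le C\Delta_0$ and

$$Z=\int1_A\Big(\frac2{\hat Q}-\frac Q{\hat Q^2}\Big)dN-\int y\lambda_0\,1_A\,\frac{fQ}{\hat Q^2}\,dt .$$

The three terms in (3.1) have mean absolute values at most $Cn^{-1/2}$, $C\delta_n$ and $Cr_n(0)$. Each of these is at most $Cr_n(0)$. By Lemma 2.2(i), $E\|G_A\|^2\le C$, so Theorem 3.1 gives $\|\hat\Lambda(G_A)-\Lambda(G_A)\|_P\le Cr_n(0)$. □

### 3.3. Efficiency

We now prove Theorem 2. All limits below are uniform over the class of laws, and in $t$ and $A$. Slowly varying tuning sequences can therefore be chosen without knowing the true law.

*The influence functions.* The operator $L^*$ is the generator of Section 2.1 with $w^2$ replaced by $1/Q$. Its jump rates are bounded above and below, and $\lambda_0$ is its stationary density. For small $\eta$, $I+\eta L^*$ is a Markov operator satisfying Doeblin's condition. Hence

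$$u_g=\eta\sum_{j\ge0}(I+\eta L^*)^j\{g-\Lambda(g)\}\tag{3.2}$$

converges geometrically in sup norm and solves $-L^*u=g-\Lambda(g)$. The same contraction shows that bounded solutions of $L^*u=0$ are constant.

Perturb $\log\lambda_0$ by $\epsilon\alpha(t)$ and $\theta_0$ by $\epsilon\psi(x)$, keeping the covariate and censoring mechanisms fixed. The score is $\int(\alpha+\psi)\,dM$. In $L_2(p)$, the function $u-Q_u/Q$ is orthogonal to all functions of $x$. So the covariance of the score with $\ell_g$ is

$$-\Lambda(\alpha L^*u_g)=\Lambda\big(\alpha\{g-\Lambda(g)\}\big).$$

Since $\Lambda(g_A)=R(A)$, its covariance with $\ell_A$ is $R(A)\Lambda(\alpha)+\int_A\psi f$. These are the derivatives of the two normalized targets. Moreover, $\ell_g$ and $\ell_A$ are themselves scores of this form. They are therefore the efficient influence functions [Bickel, Klaassen, Ritov and Wellner (1993)].

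*Pilot estimates.* In part (ii) take $s=0$. Since $d<2s+4\gamma$, we can choose $h=n^{-\nu}$ with

$$\frac1{2(s+\gamma)}<\nu<\frac2{2s+d}.$$

Then $\nu d<2$ and $\nu(d-2\gamma)<1$. So, for $m\ge n/2$, $\Delta_s=O(n^{-1/2-c})$ for some $c>0$. The pilot estimates use at most $\log n$ blocks, each of size $\lfloor n/\log^2n\rfloor$.

Let $X_n=\{x:\operatorname{dist}(x,X^c)>1/\log n\}$. Apply Lemma 3.2 to the first block, with a weight that equals 1 on $X_n$ and has $|w|\le C(\log n)^C$. Since $\gamma>0$, this gives $E\int_X(\hat Q-Q)^2\to0$. If $d<4\gamma$, it also gives

$$E\int_{X_0}(\hat Q-Q)^2=o(n^{-1/2}).\tag{3.3}$$

Let $\hat w$ be $1_{X_n}\hat Q^{-1/2}$ mollified at scale $1/(2\log n)$. This is a weight with $|\hat w|\le C(\log n)^C$. By (2.3), Rellich's theorem and the bounds on $Q$, the functions $1_XQ^{-1/2}$ form a relatively compact subset of $L_2$. Mollification converges uniformly on such a set, so

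$$E\int_X(\hat w^2-1/Q)^2\to0.$$

From now on $\hat L$ uses the weight $\hat w$. For any fresh block of size at least $\lfloor n/\log^2n\rfloor$, Lemma 2.2(i) and (2.5) give

$$E\|\hat Lu\|^2\le C[u]^2,\qquad E\|\hat Lu-L^*u\|^2=o(1)\,\|u\|_\infty^2 .\tag{3.4}$$

They also give $E\|G_A-g_A\|^2\to0$, where $G_A$ is defined as in Theorem 3.3 but with the present $h$ and $\hat Q$.

In part (i) let $g=\tilde g=1_{[0,t]}$. In part (ii) let $g=g_A$, and let $\tilde g$ be $G_A$ computed on the second block. Using a fresh block each time, put

$$u_0=\tilde g,\qquad u_{j+1}=u_j+\eta\hat Lu_j .$$

By (3.4) and induction, $E\|u_j-(I+\eta L^*)^jg\|^2\to0$ for each fixed $j$. If $J_n\to\infty$ slowly enough, then by (3.2) the function $\hat u=\eta\sum_{j<J_n}u_j$ satisfies $E[\hat u-u_g]^2\to0$.

*The correction.* Reserve $\lceil\epsilon_nn\rceil$ further subjects for $\hat\Lambda$, where $\epsilon_n\to0$ is chosen below. Compute $\hat L$, $T_A$ and $G_A$ on the remaining $m=n-o(n)$ subjects. Define

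$$\Lambda^e(t)=\hat\Lambda(g+\hat L\hat u),\qquad R^e(A)=T_A-\hat\Lambda(G_A+\hat L\hat u).$$

Since $g+L^*u_g$ is constant, (3.4) shows that in both cases the argument $V$ of $\hat\Lambda$ satisfies $E[V]^2\le\kappa_n^2$. Here $\kappa_n\to0$ is a deterministic sequence valid for all $m\ge n/2$. Take $\epsilon_n=\max(\kappa_n,1/\log n)$. Theorem 3.1 gives

$$\|\hat\Lambda(V)-\Lambda(V)\|_P\le C(\epsilon_nn)^{-1/2}\kappa_n=o(n^{-1/2}).$$

By Lemma 2.3(i) and the convergence of $\hat w$ and $\hat u$,

$$\|\Lambda(\hat L\hat u)-P_m\ell_g\|_P=o(n^{-1/2}).$$

Since $m/n\to1$, this proves (i).

For (ii), use (3.1). Its last two terms are $o(n^{-1/2})$ in mean, by (3.3) and the choice of $h$. Also, $Z$ converges in mean square to $\int(1_A/Q)\,dM$. Subtracting $P_m\ell_{g_A}$ gives $P_m\ell_A$. □

## 4. Lower bounds

**THEOREM 4.1.** *Part* (iii) *of Theorem 1 holds, and it holds for every $s\ge0$.*

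PROOF. We compare two explanations of the same data. In one, the relative risk oscillates, and censoring favours subjects whose paths visit its high values. In the other, the relative risk is constant and the baseline hazard changes.

*Step 1: The paths.* Put $h=n^{-2/(2s+d)}$. If $\gamma=0$, let $\xi=0$. Otherwise take $\xi$ from Proposition 1.1(a) with $H=1/(2\gamma)$.

The number of unit balls needed to cover $\xi([0,1])$ has finite mean. In the Gaussian case this follows from moments of the supremum. In the stable case it follows because the successive times taken to move a unit distance are iid and positive. Divide $[0,1]$ into $\lceil h^{-2\gamma}\rceil$ equal intervals and use self-similarity and Markov's inequality. For a large constant $D_0$, the following event has probability at least $1/2$: $\sup_t|\xi(t)|\le D_0$, and the range of $\xi$ is covered by $D_0h^{-2\gamma}$ balls of radius $h$.

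Condition $\xi$ on this event. Let $U$ be independent of $\xi$ and uniform on a ball containing the $D_0$-neighbourhood of $X$. The covariate path is $\omega=U+\xi$, and it is included in the initial $\sigma$-field. For each $t$, the density of $\omega(t)$ is constant on $X$.

Let $B_j(x)=B(x/h-j)$, $j\in\mathbb Z^d$, be a smooth nonnegative partition of unity, with $B$ compactly supported. Only finitely many $j$ matter. Let $V$ be the set of $j$ for which $B_j$ is positive somewhere on the path. For some $N=Ch^{-2\gamma}\ge1$,

$$|V|\le N,\qquad P(j\in V)\le CNh^d,\qquad EB_j(\omega(t))\le Ch^d .\tag{4.1}$$

*Step 2: The hypotheses.* Let $\zeta_j$ be independent random signs, shared by all subjects, and put $\zeta(x)=\sum_j\zeta_jB_j(x)$. Define

$$a=c_0h^s,\qquad \epsilon=N^{-1/2},\qquad S=\sum_{j\in V}\zeta_j,\qquad c_V=\frac1{4\cos^{|V|-1}\epsilon},\qquad \rho=\frac{\sin\epsilon}4 ,$$

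where $c_0\le1/2$ is a small constant. Since $\cos^{|V|-1}\epsilon\ge1-N\epsilon^2/2=1/2$, we have $c_V\le1/2$. Also $\rho\asymp h^\gamma$.

Each subject receives a path $\omega$ and an independent exponential time $\tau$ of rate 2. Put $x_*=\omega(\tau\wedge1)$ and $\iota=1\{\tau>1/2\}$. Next the subject receives a sign $e$ with conditional mean $\iota c_V\sin(\epsilon S)$. Finally it receives a sign $D$ with conditional mean

$$a\zeta(x_*)\quad\text{under }H_0,\qquad\qquad a\rho\iota e\quad\text{under }H_1 .$$

The subject is censored at time $1/2$ if $\tau>1/2$ and $e=-1$. Otherwise it leaves at $\tau\wedge1$, and this exit is a failure if $\tau\le1$ and $D=1$.

For fixed $\zeta$, the hazard is $1+a\zeta(x)$ under $H_0$ and $1+a\rho1\{t>1/2\}$ under $H_1$. Both are Cox models. Assumption A(iii) holds because each value of $e$ has probability at least $1/4$. Assumption A(iv) holds because $\|a\zeta\|_{C^s}\le Cc_0$. Assumption B holds by Proposition 1.1(a), or by A(iii) if $\gamma=0$. So all these laws belong to $\mathcal P(\gamma,s)$ when $k$ is large.

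We may reveal the whole of $O=(\omega,\tau,e,D)$ to the statistician. Let $P_0$ and $P_1$ be the laws of $(O_1,\dots,O_n)$, averaged over $\zeta$.

*Step 3: Reduction to a prediction error.* The variables $(\omega_i,\tau_i,e_i)_{i\le n}$ have the same law under $P_0$ and $P_1$. Given these variables, under $P_1$ the $D_i$ are independent with means $a\rho\iota_ie_i$. Apply the chain rule, bound each Kullback–Leibler term by $\chi^2$, and enlarge the conditioning by Jensen's inequality. With $O'=(O_1,\dots,O_{n-1})$, and with the index $n$ dropped,

$$\mathrm{KL}(P_0,P_1)\le2na^2\,E_0\big\{E_0[\zeta(x_*)-\rho\iota e\mid O',\omega,\tau,e]\big\}^2 .\tag{4.2}$$

Let $\langle\cdot\rangle$ denote the posterior mean over $\zeta$ given $O'$, under $H_0$. The pair $(\omega,\tau)$ is independent of $(\zeta,O')$. By Bayes' formula, the inner expectation in (4.2) is a ratio. Its denominator is $\langle1+e\iota c_V\sin\epsilon S\rangle\ge1/2$, and its numerator is $\sum_jB_j(x_*)\langle\Psi_j\rangle$, where

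$$\Psi_j=(1+e\iota c_V\sin\epsilon S)(\zeta_j-\rho\iota e).$$

It suffices to bound the mean square of the numerator for each fixed value of $e$.

Only $j\in V$ contribute. With $S_j=S-\zeta_j$, the addition formula gives $\Psi_j=\zeta_jA_j+R_j$, where

$$A_j=1+e\iota c_V\cos\epsilon\,\sin\epsilon S_j,\qquad R_j=\iota\big\{e(c_V\sin\epsilon\,\cos\epsilon S_j-\rho)-\rho c_V\sin\epsilon S\big\}.$$

The factor $A_j$ does not involve $\zeta_j$, and $|A_j|\le3/2$. The prior mean of $\cos\epsilon S_j$ is $\cos^{|V|-1}\epsilon$, so $R_j$ has prior mean zero. Changing one sign $\zeta_l$ changes $R_j$ by at most $2\epsilon^21\{l\in V\}$.

*Step 4: The terms $\zeta_jA_j$.* Let $\mu_j=E_0[\zeta_j\mid\zeta_{-j},O']$. Then $\langle\zeta_jA_j\rangle^2\le(9/4)\langle\mu_j^2\rangle$. Given $\zeta_{-j}$, let $p_+$ and $p_-$ here denote the densities of $O'$ for $\zeta_j=\pm1$. We have

$$E_0[\mu_j^2\mid\zeta_{-j}]=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int\big(\sqrt{p_+}-\sqrt{p_-}\big)^2 .$$

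For one subject, the conditional probabilities of $(e,D)$ are at least $1/16$. Changing $\zeta_j$ alters them by at most $C\{\epsilon1\{j\in V\}+aB_j(x_*)\}$. Squared Hellinger distance is subadditive over products, so (4.1) gives

$$E_0\mu_j^2\le Cn(\epsilon^2Nh^d+a^2h^d)\le Cnh^d .$$

By convexity and independence,

$$E_0\Big\{\sum_jB_j(x_*)\langle\zeta_jA_j\rangle\Big\}^2\le Cnh^d .\tag{4.3}$$

*Step 5: The terms $R_j$.* Put $\bar R=\sum_jB_j(x_*)R_j$. For a function $\alpha(\omega,\tau)$ with $E\alpha^2=1$, let $F(\zeta)=E_{\omega,\tau}(\alpha\bar R)$. This has prior mean zero. Changing $\zeta_l$ changes it by at most $d_l=2\epsilon^2E(|\alpha|1\{l\in V\})$. By Cauchy–Schwarz and (4.1),

$$\sum_ld_l^2\le4\epsilon^4\max_lP(l\in V)\,E(\alpha^2|V|)\le Ch^d .$$

The bounded differences inequality gives $\log Ee^{tF}\le t^2\sum_ld_l^2/8$ under the prior. The variational formula for relative entropy then gives

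$$\langle F\rangle^2\le Ch^d\,\mathrm{KL}(\text{posterior},\text{prior}).$$

For both facts see Boucheron, Lugosi and Massart (2013). Take the supremum over $\alpha$ with $O'$ fixed, and then the expectation over $O'$. We obtain

$$E_0\langle\bar R\rangle^2\le Ch^d\,I(\zeta;O')\le Cnh^d .\tag{4.4}$$

The bound on the mutual information holds because the paths and the times $\tau_i$ are independent of $\zeta$, while each $(e_i,D_i)$ takes four values.

*Step 6: Conclusion.* By (4.2)–(4.4), $\mathrm{KL}(P_0,P_1)\le Cn^2a^2h^d=Cc_0^2$. For small $c_0$, the total variation distance is at most $1/2$.

The value of $\Lambda_0(1/2)$ is $1/2$ under $H_0$ and $1/(2+a\rho)$ under $H_1$. The difference is of order

$$a\rho\asymp h^{s+\gamma}=n^{-2(s+\gamma)/(2s+d)},$$

and the two-point testing bound gives this order for the risk.

Now take $s=0$ and $d>4\gamma$, and let $|A|$ be the Lebesgue measure of $A$. Under $H_1$, $R(A)=|A|(1+a\rho/2)$. Under $H_0$, $R(A)=|A|+a\int_A\zeta$, and $\operatorname{Var}\int_A\zeta\le Ch^d=o(\rho^2)$. The two values are therefore separated by $a\rho|A|/4$ with prior probability tending to one. This gives the order $n^{-2\gamma/d}$.

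Finally, make $e$ a fair sign and compare the conditional means $0$ and $c_0n^{-1/2}\iota e$ for $D$. The divergence is at most $Cc_0^2$, and both targets change by order $n^{-1/2}$. □

PROOF OF COROLLARY 3. Run the subjects with $z=0$ at double speed on $[0,1/2]$, and those with $z=1$ at double speed on $(1/2,1]$. This produces model (1.1), and A and B hold with a larger $k$. Its normalized cumulative baseline at $1/2$ equals $1/(1+e^\beta)$. Theorem 3.1, followed by truncation, gives the upper bound.

For the lower bound, repeat the proof of Theorem 4.1 with $\iota\equiv1$, with $z=(1+e)/2$ and with no censoring at time $1/2$. Then $\beta=0$ under $H_0$, and $\beta=\log\{(1+a\rho)/(1-a\rho)\}$ under $H_1$. □

## APPENDIX

PROOF OF LEMMA 2.1. Normalize the three norms to be at most 1. Let $T(F,a,b)$ be the difference to be bounded. It is antisymmetric in $(a,b)$, and

$$T(F,a,b)=\langle F(K_h-I)a,b\rangle-\langle Fa,(K_h-I)b\rangle .$$

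Suppose $\hat K=1$ on the ball of radius $2\delta$. Write $a=a'+a''$, where $a'$ is the Fourier projection onto the ball of radius $\delta/h$, and split $b$ in the same way. Then $\|a''\|+\|b''\|\le Ch^\gamma$.

Write $F=F'+F''$, where $F'$ is obtained from $F$ by a smooth Fourier cutoff supported in that ball and equal to 1 near the origin. Then $\|F''\|_\infty\le Ch^s$ and $\|F'\|_{C^s}\le C$. By (2.4), $|T(F'',a,b)|\le Ch^{s+\gamma}$.

The operator $K_h$ leaves both $a'$ and $F'a'$ unchanged. Hence $T(F',a',b)=0$, and by antisymmetry $T(F',a'',b')=0$.

The form $T(F',\cdot,\cdot)$ has kernel $\{F'(x)-F'(x')\}K_h(x-x')$. By Schur's test, its norm on $L_2$ is at most $Ch^{\min(s,1)}$. Thus

$$|T(F',a'',b'')|\le Ch^{\min(s,1)+2\gamma}\le Ch^{s+\gamma}.\qquad\square$$

PROOF OF PROPOSITION 1.1. (a) By domination, we may take the path to be $U+\xi$ and absorb a fixed interval $[\tau',\tau]$ into $g$. Put $\Phi=w\phi$. Since $U$ has a bounded density, Plancherel's theorem bounds the left side of B by

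$$C\int|\hat\Phi(\omega)|^2\,E\Big|\int g(t)e^{i\omega\cdot\xi(t)}dt\Big|^2d\omega .$$

The characteristic function of $\xi(t)-\xi(t')$ is $\exp\{-c(|\omega|\,|t-t'|^H)^\alpha\}$, with $\alpha=2$ in the Gaussian case and $\alpha=1/H$ in the stable case. By Schur's test, the expectation is at most $C\|g\|^2\min(1,|\omega|^{-1/H})$. Finally, $\|w\phi\|_{-\gamma}\le C|w|\,\|\phi\|_{-\gamma}$.

(b) We use the Itô–Tanaka device [see Flandoli, Gubinelli and Priola (2010)]. By density we may take $g$ smooth. Let $v$ solve

$$\partial_tv+\tfrac12\operatorname{div}(\sigma\sigma^T\nabla v)=-g\phi,\qquad v(\cdot,1)=0,$$

on $\mathbb R^d$. Multiplying by $v$ and integrating gives the energy estimate

$$\|v(\cdot,0)\|^2+\int_0^1\|v(\cdot,t)\|_1^2\,dt\le C\|g\|^2\|\phi\|_{-1}^2 .$$

Apply Itô's formula to $wv$, which vanishes outside a compact subset of $X$. This gives

$$\int_0^\tau g\,(w\phi)(x(t))\,dt=(wv)(x(0),0)-(wv)(x(\tau),\tau)+\int_0^\tau a_1\,dt+\int_0^\tau a_2\cdot dW,$$

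where $|a_1|+|a_2|\le C|w|\,y\,(|v|+|\nabla v|)(x(t),t)$.

Since $q\le k$, the first, third and fourth terms have second moments at most $C|w|^2$ times the left side of the energy estimate. The second term vanishes when $\tau=1$. Since $\tau$ has a bounded intensity on $[0,1)$, its second moment is at most

$$C\,E\int_0^1y\,(wv)^2(x(t),t)\,dt\le C|w|^2\int_0^1\|v(\cdot,t)\|^2dt .\qquad\square$$

## REFERENCES

ANDERSEN, P. K. and GILL, R. D. (1982). Cox's regression model for counting processes: A large sample study. *Ann. Statist.* **10** 1100–1120.

ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

BICKEL, P. J., KLAASSEN, C. A. J., RITOV, Y. and WELLNER, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins Univ. Press.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

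CASTELLANA, J. V. and LEADBETTER, M. R. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Process. Appl.* **21** 179–193.

CATELLIER, R. and GUBINELLI, M. (2016). Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.* **126** 2323–2366.

CHRISTGAU, A. M., PETERSEN, L. and HANSEN, N. R. (2023). Nonparametric conditional local independence testing. *Ann. Statist.* **51** 2116–2144.

COX, D. R. (1972). Regression models and life tables (with discussion). *J. Roy. Statist. Soc. Ser. B* **34** 187–220.

FLANDOLI, F., GUBINELLI, M. and PRIOLA, E. (2010). Well-posedness of the transport equation by stochastic perturbation. *Invent. Math.* **180** 1–53.

GEMAN, D. and HOROWITZ, J. (1980). Occupation densities. *Ann. Probab.* **8** 1–67.

GOLSE, F., LIONS, P.-L., PERTHAME, B. and SENTIS, R. (1988). Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.* **76** 110–125.

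HUANG, J. (1999). Efficient estimation of the partly linear additive Cox model. *Ann. Statist.* **27** 1536–1563.

LINTON, O. B., NIELSEN, J. P. and VAN DE GEER, S. (2003). Estimating multiplicative and additive hazard functions by kernel methods. *Ann. Statist.* **31** 464–492.

MANTEL, N. and HAENSZEL, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *J. Nat. Cancer Inst.* **22** 719–748.

MCKEAGUE, I. W. and UTIKAL, K. J. (1990). Inference for a nonlinear counting process regression model. *Ann. Statist.* **18** 1172–1187.

NEGAHBAN, S., OH, S. and SHAH, D. (2017). Rank centrality: Ranking from pairwise comparisons. *Oper. Res.* **65** 266–287.

NIELSEN, J. P., LINTON, O. and BICKEL, P. J. (1998). On a semiparametric survival model with flexible covariate effect. *Ann. Statist.* **26** 215–241.

O'SULLIVAN, F. (1993). Nonparametric estimation in the Cox model. *Ann. Statist.* **21** 124–145.

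ROBINS, J., LI, L., TCHETGEN, E. and VAN DER VAART, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

ROBINS, J. M. and RITOV, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16** 285–319.

ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3** 1305–1321.

UNDERWOOD, W. G., REEVE, H. W. J., FENG, O. Y., LAMBERT, S. A., MUKHERJEE, B. and SAMWORTH, R. J. (2025). Upgrading survival models with CARE. arXiv:2506.23870.

VAN DEN BERG, G. J., JANYS, L., MAMMEN, E. and NIELSEN, J. P. (2021). A general semiparametric approach to inference with marker-dependent hazard rate models. *J. Econometrics* **221** 43–67.
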